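\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.3cm]{geometry}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\setS}{\mathcal S}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Critical Order of Monotonicity for Projection Neural Networks
with a State-Dependent Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the projection neural network for a variational inequality in
$\R^n$, $n\ge2$, with a Lipschitz, uniformly positive definite,
state-dependent metric. Local convergence is known for Lipschitz strongly
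monotone operators and small steps. We ask how far strong monotonicity can be
relaxed. Let the operator be cocoercive, keep the step in the range that
guarantees global convergence at a fixed metric, and replace the exponent $2$
of strong monotonicity by $q$. Local convergence holds for $q<4$ and can fail
at $q=4$. Lyapunov stability has a larger threshold $q_n$, which depends on the
dimension. We prove that
\[
q_n=4+\frac{4\ln2}{n}+O(n^{-2}).
\]
For the lower bound, we show that instability at an order close to four forces
motion in many orthogonal planes. For the upper bound, we construct cocoercive
problems whose unique solution is made unstable by a metric arbitrarily
$C^1$-close to the identity. Such problems exist in dimension five for $q>49$,
and with a $C^\infty$ metric in dimension seven for $q>52$.
\end{abstract}

\noindent{\bf Keywords:} projection neural networks; state-dependent metric;
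cocoercivity; uniform monotonicity; Lyapunov stability; critical exponent

\medskip
\noindent{\bf AMS subject classification:} 34D20, 37N40, 47H05, 49J40, 90C33

\section{Introduction}

For a closed convex set $\setS\subset\R^n$ and a map $F:\R^n\to\R^n$, the
variational inequality $\mathrm{VI}(F,\setS)$ asks for $\bar x\in\setS$ with
\[
\inner{F(\bar x)}{x-\bar x}\ge0,\qquad\forall x\in\setS .
\]
Projection neural networks are flows whose equilibria are its solutions
\cite{XW}. In the version studied here, a positive definite matrix $\M(x)$
scales the operator and the projection is taken in the inverse metric:
\begin{equation}\label{eq:flow}
\dot x=\lambda\bigl(P_{\setS,\M(x)^{-1}}(x-\alpha\M(x)F(x))-x\bigr),
\qquad\lambda,\alpha>0 .
\end{equation}

A constant metric does not need strong monotonicity. Abbas and Attouch prove
convergence for every solvable cocoercive problem on an explicit range of steps
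\cite{AA}. In discrete time, Combettes and V\~u obtain convergence under
cocoercivity for metrics that vary summably \cite{CV}. When $\M^{-1}$ is a
Hessian, a Bregman distance serves as a Lyapunov function \cite{ABB,MJ}.

The closest work is that of Alshahrani \cite{Al}, who allows any Lipschitz,
uniformly positive definite metric. For Lipschitz strongly monotone operators
and small steps, he proves local exponential convergence. His planar example
with an annulus of periodic orbits shows that the conclusion cannot be made
global. In that example the solution still attracts a neighbourhood. The
cocoercive case is treated in \cite[Section~5.2]{Al} at a fixed metric only,
and the stability theorem of \cite[Section~5.1]{Al} assumes a nonexpansiveness
inequality.

This leaves open how much of strong monotonicity the local theorem needs. We
keep cocoercivity and weaken strong monotonicity to uniform monotonicity of
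order $q\ge2$,
\begin{equation}\label{eq:uniform}
\inner{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^q .
\end{equation}
At a fixed metric, convergence holds for every $q$. At a state-dependent metric
there are two thresholds, one for attraction and one for stability. The second
is governed by
\begin{equation}\label{eq:aq}
a_q:=\frac{2(q-3)}{q-2}.
\end{equation}

A heuristic explains this number. Consider a rotation about the solution with
radius $r$, frequency $\omega$ and speed $\phi=\omega r$. Cocoercivity damps it
at a rate of order at least $\omega^2$, and \eqref{eq:uniform} at a rate of
order at least $r^{q-2}$. A Lipschitz metric can feed it at a rate of order
$\phi$. Growth therefore requires
$\phi^{a_q/2}\lesssim\omega\lesssim\phi^{1/2}$. For $q<4$ this is impossible at
small speeds. For $q>4$, one frequency serves only the speeds between some
$\phi^{a_q}$ and $\phi$. Monotonicity forces the next frequency into an
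orthogonal plane, and a plane can be reused only after the speed has grown from
about $\phi^2$ to $\phi$. With $n/2$ planes, escape should become possible when
$a_q^{n/2}\approx2$. We prove both directions of this prediction.

The planar example below adapts the rotating metric of \cite{Al}. Our operators
are prescribed on a subset and extended by Kirszbraun's theorem \cite{Ki}, a
device that goes back to Minty \cite{Mi} and is standard in operator
interpolation \cite{RTBG}. The stability proof is guided by the theorem of
Dafermos and Slemrod that a contraction semigroup acts isometrically on its
limit sets \cite{DS}. Our flow is not a contraction semigroup, and we do not
use that theorem. For best-response dynamics, Ghosh constructs strictly
monotone games with an unstable equilibrium, and others with periodic orbits
arbitrarily near the equilibrium \cite[Theorem~9.6]{Gh}. For \eqref{eq:flow},
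an earlier preprint asserts asymptotic stability for all monotone Lipschitz
operators at small steps \cite[Theorem~11]{Al0}. The skew example in
\cite[Section~5.1]{Al} already rules out attraction in that generality.
Theorem~\ref{thm:unstable} rules out stability as well.

\paragraph{Contributions.}
The following statements concern cocoercive operators, Lipschitz uniformly
positive definite metrics, and the steps of Assumption~\ref{ass:coco}.
\begin{itemize}
\item Local convergence for $2\le q<4$, on every closed convex set. At $q=4$,
periodic orbits can accumulate at the solution in every dimension $n\ge2$.
\item Lyapunov stability in dimensions $2m$ and $2m+1$ whenever $q\ge4$ and
$a_q^{m-1}<2/(q-3)$. The Lipschitz constant of the metric may be arbitrarily
large.
\item An unstable unique solution in dimension $2m+1$ whenever $q>4$ and
$a_q^{m-1}>1+q/4$. The metric is arbitrarily $C^1$-close to the identity.
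Together with the preceding bound, this places the stability threshold at
$4+(4\ln2)/n+O(n^{-2})$.
\item Unstable examples in dimension five for $q>49$, and with a $C^\infty$
metric in dimension seven for $q>52$.
\end{itemize}

Section~\ref{sec:form} fixes the assumptions. Section~\ref{sec:reg} derives a
two-point inequality for the vector field, from which Section~\ref{sec:stab}
obtains the positive results. Section~\ref{sec:ex} gives the examples and
compares the bounds. Section~\ref{sec:lim} records what remains open.

\section{Formulation and Notation}\label{sec:form}

Throughout, $n\ge2$ and $\setS\subset\R^n$ is nonempty, closed and convex. For
$H\succ0$ put $\inner xy_H:=x^\top Hy$. We write $\|\cdot\|_H$ for the
associated norm and $P_{\setS,H}$ for the projection onto $\setS$ in that norm.
Set
\[
Q(x):=\M(x)^{-1},\qquad
T(x):=P_{\setS,Q(x)}\bigl(x-\alpha\M(x)F(x)\bigr),\qquad
v(x):=\lambda(T(x)-x).
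\]
The flow is $\dot x=v(x)$, and the optimality condition of the projection is
\begin{equation}\label{eq:opt}
\inner{Q(x)(T(x)-x)+\alpha F(x)}{w-T(x)}\ge0,\qquad\forall w\in\setS .
\end{equation}
The positive constants $c,C$ depend only on the fixed data and may change
between lines. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for
$A\lesssim B\lesssim A$.

\subsection*{Standing assumptions}

\begin{assumption}[Metric]\label{ass:metric}
On $\setS$, the map $\M$ is symmetric and $K_M$-Lipschitz, and
$L^{-1}I\preceq\M(x)\preceq LI$.
\end{assumption}

\begin{assumption}[Cocoercivity and step]\label{ass:coco}
For some $\beta>0$ one has $0<\alpha<4\beta/L$ and
\[
\inner{F(x)-F(y)}{x-y}\ge\beta\|F(x)-F(y)\|^2,\qquad\forall x,y\in\setS .
\]
\end{assumption}

\begin{assumption}[Monotonicity of order $q$]\label{ass:order}
There are a solution $\bar x$ and $\mu>0$ such that \eqref{eq:uniform} holds
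for $y=\bar x$ and all $x\in\setS$ with $\|x-\bar x\|\le1$.
\end{assumption}

Under the first two assumptions, each initial point in $\setS$ has a unique
trajectory, defined and feasible for all $t\ge0$, and the zeros of $v$ are the
solutions \cite[Section~4]{Al}. For constant $\M$, these assumptions give global
convergence whenever a solution exists; see \cite{AA} and
\cite[Section~5.2]{Al}. The solution set is convex, so
Assumption~\ref{ass:order} makes $\bar x$ unique.

\subsection*{The critical order}

The solution is \emph{Lyapunov stable} if, for each $\varepsilon>0$, all
trajectories starting sufficiently near $\bar x$ stay within distance
$\varepsilon$ of it. Otherwise it is \emph{unstable}. Define
\[
q_n:=\sup\bigl\{q\ge2:\ \bar x\text{ is Lyapunov stable for all data in }\R^n
\text{ satisfying Assumptions~\ref{ass:metric}--\ref{ass:order}}\bigr\}.
\]
Assumption~\ref{ass:order} weakens as $q$ grows. Hence every instance of order
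$q<q_n$ is stable, and each order $q>q_n$ has an unstable instance.

\section{Regularity of the residual field}\label{sec:reg}

The field $-v$ inherits cocoercivity up to an error controlled by the speed.
The error does not involve $\|F\|$, which need not vanish at a boundary
solution.

\begin{lemma}[Two-point inequality]\label{lem:two}
Let Assumptions~\ref{ass:metric} and~\ref{ass:coco} hold. For $x,y\in\setS$,
write $\Delta$ for the value at $x$ minus the value at $y$. Then
\[
\inner{\Delta v}{\Delta x}_{Q(x)}
\le-c\|\Delta v\|^2-c\inner{\Delta F}{\Delta x}
+C\bigl(\|v(y)\|+\|v(y)\|^2\bigr)\|\Delta x\|^2 .
\]
\end{lemma}

\begin{proof}
Put $d:=v/\lambda$ and $e:=(Q(x)-Q(y))d(y)$, so that
$\|e\|\le L^2K_M\|\Delta x\|\|d(y)\|$. Add \eqref{eq:opt} at $x$ with $w=T(y)$
to \eqref{eq:opt} at $y$ with $w=T(x)$. This gives
\[
\inner{Q(x)\Delta d+e+\alpha\Delta F}{\Delta x+\Delta d}\le0 .
\]
Let $N:=\alpha\inner{\Delta F}{\Delta x}+\|\Delta d\|^2/L$ and
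$\nu:=\sqrt{\alpha L/(4\beta)}<1$. Cocoercivity and the arithmetic--geometric
mean inequality give $\alpha\|\Delta F\|\|\Delta d\|\le\nu N$. Therefore
\[
\inner{\Delta d}{\Delta x}_{Q(x)}
\le-(1-\nu)N+\|e\|\|\Delta x\|+\|e\|\|\Delta d\| .
\]
The last term is at most $\tfrac12(1-\nu)N+C\|e\|^2$.
\end{proof}

Now add Assumption~\ref{ass:order}. Taking $y=\bar x$ in Lemma~\ref{lem:two}
gives $\|v(x)\|\lesssim\|x-\bar x\|$. The general case then shows that $v$ is
Lipschitz on bounded subsets of $\setS$.

Until the end of Section~\ref{sec:stab}, we express the set, the field and the
inner products $Q(x)$ in the coordinates $Q(\bar x)^{1/2}(x-\bar x)$. This
changes Euclidean norms by bounded factors and gives $\bar x=0$ and $Q(0)=I$.
On some set $U=\{x\in\setS:\|x\|\le\varepsilon_0\}$ we have
\begin{align}
\inner{v(x)}{x}_{Q(x)}&\le-c\|v(x)\|^2-c\|x\|^q,\label{eq:one}\\
\inner{v(x)-v(y)}{x-y}_{Q(x)}&\le-c\|v(x)-v(y)\|^2+C\|v(y)\|\|x-y\|^2 .
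\label{eq:two}
\end{align}

\begin{lemma}[Radius and speed]\label{lem:energy}
Let Assumptions~\ref{ass:metric}--\ref{ass:order} hold. Along a trajectory in
$U$, put $r:=\|x\|_{Q(x)}$ and $u:=\|\dot x\|_{Q(x)}$. For almost every $t$,
\begin{align}
\tfrac{d}{dt}r^2&\le-cu^2-cr^q+Cur^2,\label{eq:radius}\\
\tfrac{d}{dt}u^2&\le-c\|\ddot x\|^2+Cu^3 .\label{eq:speed}
\end{align}
\end{lemma}

\begin{proof}
Both $\dot x$ and $Q(x(t))$ are Lipschitz in $t$, and $\|\dot Q\|\lesssim u$.
Thus \eqref{eq:one} gives \eqref{eq:radius}. Apply \eqref{eq:two} to $x(t)$ and
$x(t+h)$, divide by $h^2$ and let $h\to0$. The result is
$\inner{\ddot x}{\dot x}_Q\le-c\|\ddot x\|^2+Cu^3$. Since
$|\dot x^\top\dot Q\dot x|\lesssim u^3$, this gives \eqref{eq:speed}.
\end{proof}

\section{Stability analysis}\label{sec:stab}

Assumptions~\ref{ass:metric}--\ref{ass:order} hold throughout this section.

\subsection{Convergence below order four}

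Below order four, the weighted radius used in \cite{Al} is still a local
Lyapunov function.

\begin{theorem}[Local convergence]\label{thm:conv}
If $2\le q<4$, then $\bar x$ is Lyapunov stable and attracts all trajectories
starting near it. Their distance to $\bar x$ decays exponentially for $q=2$,
and is $O(t^{-1/(q-2)})$ for $q>2$.
\end{theorem}

\begin{proof}
Young's inequality turns \eqref{eq:radius} into
$\frac{d}{dt}r^2\le-cr^q+Cr^4$. For small $r$ the right side is at most
$-\frac c2r^q$. Small sublevel sets of $r$ are therefore positively invariant,
and integration gives the rates.
\end{proof}

\subsection{Lyapunov stability at and beyond order four}

Let $q\ge4$ and put $\kappa:=1/(q-2)\le\frac12$, so that $a_q=2-2\kappa$. We
study an escaping trajectory just before its speed first reaches a given level.

\begin{lemma}[Windows of nearly constant speed]\label{lem:window}
Suppose $\bar x$ is unstable. There is $c_0>0$ such that, for every small
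$\phi>0$ and $t_\phi:=c_0/\phi$, some piece of trajectory
$x_\phi:[0,3t_\phi]\to U$ satisfies
\begin{equation}\label{eq:window}
\|\dot x_\phi\|\asymp\phi,\qquad
\|x_\phi\|\lesssim\phi^\kappa,\qquad
\int_0^{3t_\phi}\|\ddot x_\phi\|^2\,dt\lesssim\phi^2 .
\end{equation}
The constants do not depend on $\phi$.
\end{lemma}

\begin{proof}
For some $\varepsilon\in(0,\varepsilon_0]$, trajectories starting arbitrarily
near $0$ reach $\|x\|=\varepsilon$. Stop them when they first do so. At that
time $u\ge c\varepsilon^{q-1}$ by \eqref{eq:one}. Given
$\phi<c\varepsilon^{q-1}$, choose such a trajectory with $u(0)<\phi/2$ and
$r(0)<\phi^\kappa$. Let $t_1$ be the first time at which $u=\phi$.

On $[0,t_1]$, \eqref{eq:radius} gives
$\frac d{dt}r^2\le r^2(C\phi-cr^{q-2})$, so $r\lesssim\phi^\kappa$. Uniqueness
of trajectories gives $u>0$, and \eqref{eq:speed} gives $\dot u\le C_0u^2$.
Hence
\[
1/u(t)\le1/\phi+C_0(t_1-t),\qquad 0\le t\le t_1 .
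\]
Put $c_0:=1/(3C_0)$. Since $u(0)<\phi/2$, we have $t_1>3t_\phi$. On
$[t_1-3t_\phi,t_1]$ we have $\phi/2\le u\le\phi$. Integrating \eqref{eq:speed}
over this interval gives the last bound in \eqref{eq:window}. A shift of time
completes the proof.
\end{proof}

The next three lemmas assume that $\bar x$ is unstable. Fix one window $x_\phi$
for each small $\phi$, and define
\[
W_\phi:=\frac1{\phi^2t_\phi}\int_0^{t_\phi}\dot x_\phi\dot x_\phi^\top\,dt .
\]
This matrix is positive semidefinite, with $\tr W_\phi\asymp1$. Write
$D_hx(t):=(x(t+h)-x(t))/h$. For $0<h\le t_\phi$, Cauchy--Schwarz and
\eqref{eq:window} give
\begin{equation}\label{eq:smooth}
\frac1{t_\phi}\int_0^{2t_\phi}\|D_h\dot x_\phi\|\,dt\lesssim\phi^{3/2},
\qquad
\frac1{t_\phi}\int_0^{2t_\phi}\|D_hx_\phi-\dot x_\phi\|\,dt\lesssim h\phi^{3/2}.
\end{equation}

The flow nearly preserves inner products between points of two windows.

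\begin{lemma}[Approximate isometry]\label{lem:kernel}
Let $\psi\le\phi$, $x=x_\phi$ and $y=x_\psi$. The mean of the absolute value of
\[
k(t,s):=\inner{\dot x(t)}{y(s)}+\inner{x(t)}{\dot y(s)}
\]
over $[0,3t_\phi]\times[0,3t_\psi]$ is $O(\phi^{1+2\kappa})$.
\end{lemma}

\begin{proof}
We have $k=\inner{\dot x}{x}+\inner{\dot y}{y}-\inner{\dot x-\dot y}{x-y}$. On
both windows $\|Q-I\|\lesssim\phi^\kappa$. By \eqref{eq:one} and
\eqref{eq:two}, each of these three inner products is at most
$A:=C\phi^{1+2\kappa}$.

Each of $\inner{\dot x}{x}$, $\inner{\dot y}{y}$, $\inner{\dot x}{y}$ and
$\inner{x}{\dot y}$ is the derivative in $t$ or $s$ of a function of size
$O(\phi^{2\kappa})$. Since $t_\psi\ge t_\phi=c_0/\phi$, their means are $O(A)$.
So are the means of the three inner products above. A function $f\le A$
satisfies $|f|\le2A-f$, which proves the claim.
\end{proof}

Below, $\E$ denotes the mean over $(t,s)\in[0,t_\phi]\times[0,t_\psi]$. The
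bound of Lemma~\ref{lem:kernel} holds, up to a factor $9$, on each translate of
this rectangle inside the larger one.

\begin{lemma}[Separated speeds use orthogonal directions]\label{lem:orth}
If $2-2\kappa<p<4\kappa$ and $\psi=\phi^p$, then $\tr(W_\phi W_\psi)\to0$ as
$\phi\to0$.
\end{lemma}

\begin{proof}
Here $p>1$, so Lemma~\ref{lem:kernel} applies. For $0<h\le t_\psi$,
\[
\frac{k(t,s+h)-k(t,s)}h
=\inner{\dot x(t)}{D_hy(s)}+\inner{x(t)}{D_h\dot y(s)} .
\]
Using \eqref{eq:smooth} for $y$, we obtain
\[
\E|\inner{\dot x(t)}{\dot y(s)}|
\lesssim\frac{\phi^{1+2\kappa}}h+h\phi\psi^{3/2}+\phi^\kappa\psi^{3/2}.
\]
Take $h=\phi^\kappa\psi^{-3/4}=o(t_\psi)$. Since
$|\inner{\dot x}{\dot y}|\lesssim\phi\psi$,
\[
\tr(W_\phi W_\psi)=\frac{\E\inner{\dot x}{\dot y}^2}{\phi^2\psi^2}
\lesssim\phi^{\kappa-p/4}+\phi^{\kappa+p/2-1}.
\]
Both exponents are positive.
\end{proof}

\begin{lemma}[Each speed uses two directions]\label{lem:rank}
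If $\kappa>1/3$, every limit point of $W_\phi$ as $\phi\to0$ has rank at least
two.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:kernel} with $y=x=x_\phi$, and put
\[
\delta:=\phi^{(3\kappa-1)/4},\qquad
h:=\delta\phi^{-1/2},\qquad
\tau_*:=\phi^{\kappa-1}/\delta .
\]
Then $\delta\to0$, and both $h$ and $\tau_*$ are $o(t_\phi)$. Define
\[
g(t,s):=\phi^{-2}\inner{\dot x(t)}{\dot x(s)},\qquad
g_h(t,s):=\phi^{-2}\inner{D_hx(t)}{D_hx(s)} .
\]
For $0\le\tau\le\tau_*$, the derivative $\partial_\tau g_h(t+\tau,s+\tau)$ is
$(h\phi)^{-2}$ times a signed sum of four translates of $k$. By
\eqref{eq:smooth}, replacing $g_h$ by $g$ costs $O(h\phi^{1/2})$ in mean. Thus
\begin{equation}\label{eq:shift}
\E|g(t+\tau,s+\tau)-g(t,s)|
\lesssim\frac{\tau_*\phi^{1+2\kappa}}{h^2\phi^2}+h\phi^{1/2}=2\delta .
\end{equation}
Let $B(\tau):=\phi^{-2}\E[\dot x(t+\tau)\dot x(t)^\top]$. Its squared Frobenius
norm is $\E[g(t+\tau,s+\tau)g(t,s)]$, and $g$ is bounded. By \eqref{eq:shift}
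and \eqref{eq:window},
\begin{equation}\label{eq:B}
\|B(\tau)\|_F^2=\|W_\phi\|_F^2+O(\delta),\qquad
\frac1{\tau_*}\int_0^{\tau_*}B(\tau)\,d\tau
=\phi^{-2}\E[D_{\tau_*}x\,\dot x^\top]=O(\delta).
\end{equation}

A limit point of $W_\phi$ is nonzero. Suppose $W_\phi\to w\,ee^\top$ along a
sequence, with $w>0$ and $\|e\|=1$. The component of $\dot x(t)/\phi$
orthogonal to $e$ then tends to zero in mean square. Since $\tau_*=o(t_\phi)$,
the same holds for $\dot x(t+\tau)/\phi$, uniformly in $\tau\le\tau_*$. Hence
$B(\tau)=b(\tau)ee^\top+o(1)$, where $b(\tau):=e^\top B(\tau)e$ is continuous.
The first relation in \eqref{eq:B} gives $b(\tau)^2=w^2+o(1)$ uniformly. Since
$b(0)\to w$, continuity forces $b(\tau)=w+o(1)$ on all of $[0,\tau_*]$. This
contradicts the second relation.
\end{proof}

\begin{theorem}[Stability in finite dimension]\label{thm:stable}
Let Assumptions~\ref{ass:metric}--\ref{ass:order} hold with $q\ge4$, and put
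$m:=\lfloor n/2\rfloor$. If
\begin{equation}\label{eq:stable}
a_q^{\,m-1}<\frac2{q-3},
\end{equation}
then $\bar x$ is Lyapunov stable. In particular $q_n>4$ for every $n\ge2$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:stable} is equivalent to $a_q^m<4\kappa$. Since $a_q\ge1$,
it implies $2-2\kappa<4\kappa$, so $\kappa>1/3$. Choose $p>a_q$ with
$p^m<4\kappa$, and suppose $\bar x$ is unstable. Along a sequence $\phi\to0$,
the matrices at the levels $\phi^{p^j}$, $0\le j\le m$, converge to positive
semidefinite matrices $W^{(j)}$.

For $i<j$, Lemma~\ref{lem:orth} applies with exponent $p^{j-i}$ and gives
$\tr(W^{(i)}W^{(j)})=0$. The ranges of these $m+1$ matrices are therefore
mutually orthogonal. Each has dimension at least two by Lemma~\ref{lem:rank}.
Thus $n\ge2m+2$, a contradiction. Finally, \eqref{eq:stable} reads $1<2$ at
$q=4$, so it also holds for slightly larger $q$.
\end{proof}

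\section{Metrics with periodic and escaping trajectories}\label{sec:ex}

In this section $\setS$ is the closed unit ball, $\bar x=0$ and
$G(x):=\|x\|^{q-2}x$. We identify $\mathbb C$ with the real inner product space
$\R^2$.

\begin{lemma}[Extension]\label{lem:ext}
Let $q\ge2$ and $0\in\Sigma\subset\setS$. Suppose $F:\Sigma\to\R^n$ vanishes at
$0$ and $F-G$ is cocoercive on $\Sigma$. Then $F$ has an extension to $\R^n$
that is cocoercive on $\setS$ and satisfies \eqref{eq:uniform} for all $x,y$,
with $\mu=2^{1-q}$.
\end{lemma}

\begin{proof}
A map $A$ is $\beta_0$-cocoercive exactly when $I-2\beta_0A$ is nonexpansive.
By Kirszbraun's theorem, a nonexpansive map from a subset of $\R^n$ to $\R^n$
has a nonexpansive extension to $\R^n$ \cite{Ki}. So $F-G$ has a cocoercive
extension $A$. Put $F:=A+G$.

On $\setS$ the Jacobian of $G$ is symmetric and lies between $0$ and $(q-1)I$.
Integration along segments shows that $G$ is cocoercive there. A sum of two
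cocoercive maps is cocoercive. The bound \eqref{eq:uniform} follows from
monotonicity of $A$ and
\[
\inner{G(x)-G(y)}{x-y}\ge\tfrac12\bigl(\|x\|^{q-2}+\|y\|^{q-2}\bigr)\|x-y\|^2 .
\qedhere
\]
\end{proof}

For these operators the projection is inactive near $0$, where the flow is
$\dot x=-\lambda\alpha\M F$. The conclusions below therefore hold for all
$\lambda,\alpha>0$, including the steps of Assumption~\ref{ass:coco}. Each
example also passes to every higher dimension. One places $\Sigma$ in a
coordinate subspace before extending $F$, and adds an identity block to $\M$.

\subsection{Periodic orbits at order four}

\begin{example}[Loss of attraction]\label{ex:plane}
Let $n=2$ and $q=4$. For $z\ne0$ put $r=|z|$, $e_r=z/r$ and $e_\theta=ie_r$.
Let $\Sigma$ consist of $0$ and the circles of radii $r_j=10^{-3^j}$, $j\ge0$.
Define
\[
F(z)=(2r^2-ir)z\quad\text{on }\Sigma,\qquad
\M(z)=I+\min\{2r,\tfrac12\}\,(e_re_\theta^\top+e_\theta e_r^\top),
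\]
with $F(0)=0$ and $\M(0)=I$. Then Lemma~\ref{lem:ext} applies, $\M$ satisfies
Assumption~\ref{ass:metric}, and all sufficiently small circles of $\Sigma$ are
periodic orbits.
\end{example}

To verify this, put $A:=F-G=(r^2-ir)z$. For two points on one circle,
$\inner{\Delta A}{\Delta z}=r^2|\Delta z|^2$ and
$|\Delta A|^2\le2r^2|\Delta z|^2$. Otherwise the larger radius is $r\le1/10$
and the smaller is at most $r^3$. Then
\[
\inner{\Delta A}{\Delta z}\ge r^4-2r^5-2r^7\ge\tfrac12r^4,\qquad
|\Delta A|^2\le(2r^2+2r^6)^2\le5r^4 .
\]
So $A$ is cocoercive on $\Sigma$. The metric is Lipschitz, with eigenvalues in
$[\frac12,\frac32]$. On each circle, $\M F=(4r^4-r^2)e_\theta$ is tangent and
nonzero. Thus Theorem~\ref{thm:conv} does not extend to $q=4$, although the
solution remains stable by Theorem~\ref{thm:stable}.

\begin{remark}
Cocoercivity cannot be dropped from either theorem. The map $F(z)=(r-i)z$ is
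Lipschitz on $\setS$ and uniformly monotone of order $3$. With the same metric,
it gives $\dot r=\lambda\alpha r^2$ near $0$.
\end{remark}

\subsection{Escape through a cycle of planes}

We now pass a rotation cyclically through $m$ planes. The frequency of a plane
is reset while its amplitude is negligible. One further coordinate records the
progress of the trajectory.

\begin{proposition}[An unstable solution]\label{prop:construct}
Let $m\ge2$, $a>1$, $0<b<1$, $0<\theta\le(1-b)/2$ and $0<\varepsilon<1/2$. Put
$\gamma:=2b/a$ and suppose that
\begin{gather}
\tfrac12(1+b)+\varepsilon<\gamma<(q-2)\theta,\qquad
1+\varepsilon<(q-1)\theta,\label{eq:P1}\\
b/a+(1-b)a^{m-1}>1+2\theta+2\varepsilon .\label{eq:P2}
\end{gather}
Then in $\R^{2m+1}$ there are an operator $F$ as in Lemma~\ref{lem:ext} and a
$C^1$ metric $\M$ for which $0$ is unstable. The metric has $D\M(0)=0$ and can
be taken arbitrarily $C^1$-close to $I$. If $\gamma=1$ and
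$\varepsilon=\theta$, it can also be taken of class $C^\infty$.
\end{proposition}

The proof has four steps.

\paragraph{A family of tori.}
Write $x=(z,y)\in\mathbb C^m\times\R$. For $y>0$ define $s$ by
$y=e^{-\theta s}$, and put
\[
\sigma:=e^{-\gamma s},\qquad f:=e^{-(1+\varepsilon)s},\qquad
R:=e^{-(1-b)s/2}.
\]
Only large $s$ is used, and then $R\le y$. As $s\to\infty$, \eqref{eq:P1} and
the bounds on $\theta$ and $\varepsilon$ give
\begin{equation}\label{eq:small}
\sigma R^2+f^2+e^{-2s}+y^q=o(fy),\qquad y^{q-2}=o(\sigma).
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on
$[0,\infty)$. For $j\ge1$ put $s_j:=a^j$, $w_j:=e^{-bs_j}$ and
\[
\chi_j(s):=\chi(s-s_j)\chi(s_{j+1}-s),\qquad
\widetilde\chi_j(s):=\chi(s-s_j+1)\chi(s_{j+1}-s+1).
\]
Thus $\chi_j=1$ on $[s_j,s_{j+1}]$, and $\widetilde\chi_j=1$ on the support of
$\chi_j$. For large $j$, the supports of $\widetilde\chi_j$ and
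$\widetilde\chi_l$ are at distance at least one whenever $l\ge j+2$. For
$1\le k\le m$ define frequencies and amplitudes
\[
\omega_k:=\sum_{j\equiv k}\widetilde\chi_jw_j,\qquad
\rho_k:=\nu e^{-s/2}\Bigl(e^{-s}+\sum_{j\equiv k}\chi_jw_j^{-1/2}\Bigr).
\]
The congruences are modulo $m$, and $\nu(s)>0$ is chosen so that
\begin{equation}\label{eq:action}
\sum_{k=1}^m\omega_k\rho_k^2=e^{-s}.
\end{equation}
Explicitly, $\nu^{-2}=\sum_j\widetilde\chi_j(\chi_j+e^{-s}w_j^{1/2})^2$. This
function lies in $[1,8]$ and has bounded derivatives of every order.

On the support of $\widetilde\chi_j$ we have $s_j-2\le s\le as_j+2$, and so
$e^{-bs}\lesssim w_j\lesssim e^{-bs/a}=\sigma^{1/2}$. It follows that
\begin{equation}\label{eq:bounds}
\omega_k+|\omega_k'|\lesssim\sigma^{1/2},\qquad
e^{-3s/2}\lesssim\rho_k\lesssim R .
\end{equation}
Moreover $\rho_k'/\rho_k$ and each of its derivatives grow at most
exponentially in $s$. For large $s_*$, let
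\[
\Gamma:=\{(z,e^{-\theta s}):\ s\ge s_*,\ |z_k|=\rho_k(s)\text{ for all }k\}.
\]
On $\Gamma$ we have $\|x\|\asymp y$. Writing $\omega z:=(\omega_kz_k)_k$, we
prescribe
\begin{equation}\label{eq:F}
F(x):=(\sigma z-i\omega z,\ f)\quad\text{on }\Gamma,\qquad F(0):=0 .
\end{equation}

\paragraph{Cocoercivity.}
Take $x,\hat x\in\Gamma$ with parameters $s\le\hat s$, and put
$\tau:=\min\{1,\hat s-s\}$. Quantities without a hat are evaluated at $x$, and
$\Delta$ is the value at $x$ minus the value at $\hat x$. Then
\[
\Delta y\asymp\tau y,\quad \Delta f\asymp\tau f,\quad
\Delta\sigma\asymp\tau\sigma,\quad
|\Delta\omega_k|\lesssim\tau\sigma^{1/2},\quad \|\hat z\|\lesssim R .
\]
The leading term of $\inner{\Delta F}{\Delta x}$ will be
$N:=\sigma\|\Delta z\|^2+\Delta f\,\Delta y$. It satisfies
\begin{equation}\label{eq:N}
N\gtrsim\tau^2fy,\qquad N\gtrsim\tau(\sigma fy)^{1/2}\|\Delta z\| .
\end{equation}
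Below, $o(N)$ refers to $s\to\infty$, uniformly over all such pairs.

The $k$th component of $\Delta F$ is
$(\sigma-i\omega_k)\Delta z_k+(\Delta\sigma-i\Delta\omega_k)\hat z_k$. Hence
\begin{gather*}
\|\Delta F\|^2\lesssim\sigma\|\Delta z\|^2+\tau^2(\sigma R^2+f^2)\lesssim N,\\
\inner{\Delta F}{\Delta x}
=N+\Delta\sigma\inner{\hat z}{\Delta z}-\sum_kE_k,\qquad
E_k:=\Delta\omega_k\inner{i\hat z_k}{\Delta z_k}.
\end{gather*}
The term containing $\Delta\sigma$ is $O(\tau\sigma R\|\Delta z\|)$, which is
$o(N)$ by \eqref{eq:small} and \eqref{eq:N}. To bound $E_k$, we use
\[
\inner{i\hat z_k}{\Delta z_k}=\inner{iz_k}{\Delta z_k}=\inner{i\hat z_k}{z_k}.
\]
If $\min\{|z_k|,|\hat z_k|\}\le e^{-s}$, then
$|E_k|\lesssim\tau\sigma^{1/2}e^{-s}\|\Delta z\|=o(N)$, again by
\eqref{eq:small} and \eqref{eq:N}.

Otherwise $\chi_j(s)>0$ and $\chi_l(\hat s)>0$ for some $j\equiv l\equiv k$. If
$l=j$, both frequencies equal $w_j$ and $E_k=0$. If $l\ne j$, then $l\ge j+m$,
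$\tau=1$ and
\[
\hat s\ge s_{j+m}-1\ge a^{m-1}(s-1)-1 .
\]
In this case $|\Delta\omega_k|\le w_j$ and
$w_j|z_k|\lesssim(e^{-s}w_j)^{1/2}$. By \eqref{eq:bounds} and \eqref{eq:P2},
\[
|E_k|\le w_j|z_k||\hat z_k|
\lesssim\exp\Bigl(-\frac s2\bigl[1+b/a+(1-b)a^{m-1}\bigr]\Bigr)=o(fy)=o(N).
\]

Finally $\|\Delta G\|\lesssim y^{q-2}\|\Delta x\|$, so
\[
|\inner{\Delta G}{\Delta x}|+\|\Delta G\|^2
\lesssim y^{q-2}\|\Delta z\|^2+\tau^2y^q=o(N).
\]
For large $s_*$ we conclude that
$\inner{\Delta(F-G)}{\Delta x}\ge N/2\gtrsim\|\Delta(F-G)\|^2$ on $\Gamma$. By
continuity, $F-G$ is cocoercive on $\Sigma:=\Gamma\cup\{0\}$. Extend $F$ by
Lemma~\ref{lem:ext}.

\paragraph{The metric.}
For small $y>0$ define
\[
X:=\bigl((z_k\rho_k'/\rho_k)_k,\,-\theta y\bigr),\qquad
\xi:=e^s(\sigma z,f)-e^{-s^2}X .
\]
With $\eta:=(iz,0)$ and a cutoff $\zeta$, put
\begin{equation}\label{eq:M}
\M:=I+\zeta\,(\xi\eta^\top+\eta\xi^\top).
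\end{equation}
Choose $C_1$ with $\|z\|\le C_1R$ on $\Gamma$. For a large $s^*\ge s_*+2$, take
\[
\zeta:=\chi(s-s^*)\,\chi\bigl(1-\|z\|^2/(C_1R)^2\bigr)\quad\text{for }y>0,
\]
and set $\M=I$ for $y\le0$. Then $\zeta=1$ on the part of $\Gamma$ near $0$.
The closure of $\{\zeta\ne0\}$ meets $\{y=0\}$ only at the origin, so $\M$ is
smooth elsewhere.

On $\{\zeta\ne0\}$ we have $\|\eta\|\lesssim R$ and
$\|\nabla s\|+\|\nabla\zeta\|\lesssim1/R$. The first inequality in
\eqref{eq:P1} gives $e^s\sigma R\le e^{-\varepsilon s}$. The term $e^{-s^2}X$
and its derivatives decay faster than every exponential in $s$. Hence
$\|\xi\|\lesssim e^{-\varepsilon s}$ and
$\|D\xi\|\lesssim e^{-\varepsilon s}/R$, which gives
\[
\|\M-I\|\lesssim Re^{-\varepsilon s}\le\|x\|e^{-\varepsilon s},\qquad
\|D\M\|\lesssim e^{-\varepsilon s}.
\]
The constants do not depend on $s^*$. So $\M$ is $C^1$ with $D\M(0)=0$, and
$\M\to I$ in $C^1$ as $s^*\to\infty$. In particular
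Assumption~\ref{ass:metric} holds for large $s^*$.

If $\gamma=1$ and $\varepsilon=\theta$, then $\xi=x-e^{-s^2}X$. Setting $\xi=x$
for $y\le0$ gives a $C^\infty$ field near the origin. In this case take instead
$\zeta:=\chi(1-\|x\|^2/d^2)$ with $d$ small, and use \eqref{eq:M} for both
signs of $y$. The metric is $C^\infty$. Since $\xi$ and $\eta$ vanish at $0$,
it has $D\M(0)=0$ and $\|\M-I\|_{C^1}=O(d)$.

\paragraph{Escape.}
By \eqref{eq:action} and \eqref{eq:F}, $\inner\eta F=-e^{-s}$ on $\Gamma$. On
the part of $\Gamma$ near $0$, where $\zeta=1$,
\[
-\M F=-F+e^{-s}\xi-\inner\xi F\eta
=(i\omega z,0)-\inner\xi F\eta-e^{-s-s^2}X .
\]
The first two terms on the right are tangent to the torus on which $s$ is
constant. The field $X$ is tangent to $\Gamma$ and increases $s$ at unit rate.
Thus trajectories starting on $\Gamma$ near $0$ follow $\Gamma$, with
\[
\dot s=-\lambda\alpha e^{-s-s^2}.
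\]
Fix $\bar s$ so large that this description applies for $s\ge\bar s$. From
every $s(0)>\bar s$, the trajectory reaches $s=\bar s$ in finite time. There
$\|x\|\ge e^{-\theta\bar s}$. The initial points tend to $0$ as
$s(0)\to\infty$, so $0$ is unstable. This proves
Proposition~\ref{prop:construct}.\qed

\subsection{Comparison of the two bounds}

\begin{theorem}[Instability]\label{thm:unstable}
In each of the following cases there are data in $\R^n$ satisfying
Assumptions~\ref{ass:metric}--\ref{ass:order} whose unique solution is unstable:
\begin{enumerate}
\item $q>4$, and $n\ge2m+1$ for an integer $m\ge2$ with $a_q^{\,m-1}>1+q/4$;
\item $q>49$ and $n\ge5$;
\item $q>52$ and $n\ge7$, with a metric of class $C^\infty$.
\end{enumerate}
In all cases the operator satisfies \eqref{eq:uniform} for every pair of
points. The metric is $C^1$, has $D\M(\bar x)=0$, and can be taken arbitrarily
$C^1$-close to $I$.
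\end{theorem}

\begin{proof}
We choose parameters in Proposition~\ref{prop:construct}.

For (i), take $p\in(4,q)$ so close to $q$ that $a_p^{m-1}>1+p/4$. Put
$b:=(p-3)/(p-1)$ and $\theta:=1/(p-1)=(1-b)/2$. At $a=a_p$ and $\varepsilon=0$,
condition \eqref{eq:P2} is exactly $a_p^{m-1}>1+p/4$. At these values,
\[
\gamma=\tfrac12(1+b)=(p-2)\theta<(q-2)\theta,\qquad 1<(q-1)\theta .
\]
Take $a$ slightly below $a_p$, and then $\varepsilon>0$ small. Both
\eqref{eq:P1} and \eqref{eq:P2} hold.

For (ii), take $m=2$, $b=1/2$ and $1/(q-1)<\theta<1/48$. At $a=4/3$ the left
side of \eqref{eq:P2} is $25/24>1+2\theta$, and
$\gamma=\frac12(1+b)=\frac34<(q-2)\theta$. Again decrease $a$ slightly and take
$\varepsilon$ small.

For (iii), take $m=3$, $a=4/3$, $b=2/3$ and $\theta=\varepsilon=1/50$. Then
$\gamma=1$, and \eqref{eq:P1} holds for $q>52$. Condition \eqref{eq:P2} reads
$59/54>27/25$.
\end{proof}

\begin{theorem}[The critical order]\label{thm:main}
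As $n\to\infty$,
\[
q_n=4+\frac{4\ln2}{n}+O(n^{-2}).
\]
\end{theorem}

\begin{proof}
Write $q=4+\delta$. Then $\ln a_q=\delta/2+O(\delta^2)$. The logarithms of
$2/(q-3)$ and $1+q/4$ are both $\ln2+O(\delta)$. Fix $A>0$ and take
$\delta=(4\ln2)/n\pm A/n^2$. For $m=\lfloor n/2\rfloor$ or
$m=\lfloor(n-1)/2\rfloor$,
\[
(m-1)\ln a_q=\ln2\pm\frac A{4n}+O(1/n).
\]
The implied constants do not depend on $A$ once $n\ge A$. Choose $A$ large. For
all large $n$, the minus sign then satisfies \eqref{eq:stable} with the first
value of $m$. The plus sign satisfies Theorem~\ref{thm:unstable}(i) with the
second.
\end{proof}

\section{Limitations and Further Work}\label{sec:lim}

For cocoercive operators, the local convergence theorem of \cite{Al} extends to
every order below four, with a polynomial rate when $q>2$. It does not extend
to order four. Lyapunov stability persists somewhat longer, by a margin that
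vanishes like $(4\ln2)/n$. The examples show that no positive bound on $K_M$
alone removes the instability.

Three limitations should be noted. First, we determine the first-order
asymptotics of $q_n$ and not its exact value. Theorem~\ref{thm:stable} gives
$q_2,q_3\ge5$, while Theorem~\ref{thm:unstable} gives $q_5\le49$ and $q_9\le5$.
We do not know whether $q_2$, $q_3$ or $q_4$ is finite.

Second, the asymptotic formula holds for Lipschitz metrics and equally for
$C^1$ metrics. For $C^\infty$ metrics our upper bound is only $52$, in
dimensions $n\ge7$. The operators in the examples come from a Lipschitz
extension and are not claimed to be differentiable.

Third, all results concern the flow. The corresponding threshold for the
iteration $x_{k+1}=T(x_k)$ is not determined here.

\end{document}
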